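# Instance-Optimal Localized Inference for Large Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many nodes of a graphical model must be read to certify one marginal. Let $\mathrm{OPT}(\varepsilon)$ be the size of the smallest region that determines the queried marginal to within $\varepsilon$, whatever lies outside it. We give a deterministic expansion algorithm that reaches accuracy $(1+\delta)\varepsilon$ after reading $O(\delta^{-1}\log^2\frac1{\delta\varepsilon})\cdot\mathrm{OPT}(\varepsilon)$ nodes. This holds on every bounded-degree pairwise model with bounded edge potentials satisfying Dobrushin's condition, and on Ising models of any degree up to the tree uniqueness threshold. For Ising models of unrestricted degree and $\delta\ge\varepsilon$, the factor is optimal, even among randomized algorithms. For attractive couplings it drops to $O(1/\delta)$. Beyond the uniqueness threshold, no deterministic algorithm achieves any factor depending only on $\varepsilon$ and $\delta$.

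## 1 Introduction

A graphical model describes a joint distribution through local interactions, and the basic task is to compute the marginal of a chosen variable. When the model is very large, even one pass over it is too expensive. Localized inference reads a region around the query and bounds the effect of everything else.

Chen, Peng and Liu (2017) derived such bounds from Dobrushin's comparison theorem. They showed that a ball of radius $O(\log(1/\varepsilon))$ suffices for accuracy $\varepsilon$. However, a ball can be very wasteful. If the couplings of a regular tree are negligible except along one path, the required ball has $\varepsilon^{-\Omega(1)}$ nodes, while $O(\log(1/\varepsilon))$ nodes of the path are enough. They therefore proposed to grow the region greedily, and evaluated this rule experimentally. This leaves open whether any expansion rule can come close to the best region. That region depends on parameters that have not yet been read, and it may owe its accuracy to strong evidence far from the query or to cancellations between paths.

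In this work, we answer this question. We compare an algorithm, on each model separately, with the smallest sufficient region chosen with full knowledge of that model.

- Under correlation decay, a deterministic rule comes within a factor $O(\delta^{-1}\log^2\frac1{\delta\varepsilon})$ of the optimum, losing a factor $1+\delta$ in accuracy (Theorem 3).
- For Ising models of unrestricted degree, both the squared logarithm and the factor $1/\delta$ are necessary (Theorem 5).
- For attractive Ising models the logarithms disappear, and the rule is efficient at bounded degree (Theorem 4).
- The guarantee ends at the tree uniqueness threshold (Theorem 6).

The main idea is to view the marginal as a function of the boundary spins. It may depend on very many spins, but it is close to a polynomial of degree $O(\log(1/\varepsilon))$. Markov's inequality for polynomials then gives a distribution on the boundary that puts substantial mass on every better region at once.

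**Related Work.** Interval bounds from part of a model appear in Draper and Hanks (1994), Ihler (2007), Mooij and Kappen (2008) and Ferreira et al. (2017). Chechetka and Guestrin (2010) prioritize messages by their relevance to the query. To our knowledge, neither these works nor Chen, Peng and Liu (2017) bound the region read in terms of the smallest sufficient one. Worst-case bounds for local inference follow from Weitz (2006) and from exact local samplers (Anand and Jerrum, 2022; Davies and Tan, 2026; Liu et al., 2026). Sampling can be cheaper than certification, but it gives confidence intervals rather than intervals that are always correct.

We use several existing ideas. Competing with the cheapest certificate by spreading payments over variables is due to Charikar et al. (2002), and Cicalese and Laber (2011) choose the payments by linear programming. Lemma 2 is a real-valued, multi-spin form of the bound on fractional block sensitivity by approximate degree (Kulkarni and Tal, 2016), and its proof follows Anshu, Ben-David and Kundu (2020). Theorem 2 uses the recursion on single-site ratios of Chen et al. (2024) and the scheme of local predictions with recursive corrections of Davies and Tan (2026) and Liu et al. (2026). Its Ising case uses complex contraction and interpolation, as in Barvinok (2016) and Liu, Sinclair and Srivastava (2019). See Shao and Shi (2026) for related zero-freeness results.

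## 2 Background on Graphical Models

Let $G=(V,E)$ be a finite graph and $\chi$ a finite alphabet. A pairwise model with real-valued potentials is the distribution
$$\mu(x)\propto\exp\Big(\sum_{uw\in E}\theta_{uw}(x_u,x_w)+\sum_u\theta_u(x_u)\Big),\qquad x\in\chi^V.$$
In an Ising model, $\chi=\{-1,+1\}$, $\theta_{uw}=J_{uw}x_ux_w$ and $\theta_u=h_ux_u$. It is *attractive* if all $J_{uw}\ge0$.

Let $C_{uw}$ be the largest total variation distance between the conditional laws of $X_u$ under two configurations that differ only at $w$. Fix $0<c<1$ and $\beta>0$. We work under either of two conditions.

**(A)** The degrees are at most $\Delta$, all $|\theta_{uw}|\le\beta$, and Dobrushin's condition $\max_u\sum_wC_{uw}\le c$ holds.

**(B)** The model is Ising, all $|J_{uw}|\le\beta$, and every node $u$ and neighbor $w$ satisfy
$$\sum_{u'\sim u,\ u'\ne w}\tanh|J_{uu'}|\le c.$$

Condition (B) places no bound on degrees or fields. It includes the models with $\max_u\sum_w|J_{uw}|\le c$, which satisfy Dobrushin's condition. It also includes the tree uniqueness regime $(\Delta-1)\tanh\beta<1$ at maximum degree $\Delta$. Implicit constants depend on $(\Delta,\beta,c)$ under (A) and on $(\beta,c)$ under (B).

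A function on a product of copies of $\chi$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. We write $\mathrm{osc}_j(F)$ for the largest change in $F$ when only coordinate $j$ changes, and $T_d$ for the Chebyshev polynomial with $T_d(\cos\phi)=\cos d\phi$.

## 3 Localized Inference and Certificates

The query is $\mu(X_v=a_0)$. *Probing* a node $u$ reveals $\theta_u$, the names of its neighbors and the potentials on its edges. An algorithm starts at $v$ and may probe any node whose name it knows. Its cost is the number of nodes probed.

A *region* is a set $\alpha\ni v$, and $\partial\alpha$ is the set of its neighbors outside it. Define
$$f_\alpha(x)=\mu(X_v=a_0\mid X_{\partial\alpha}=x),\qquad L(\alpha)=\min f_\alpha,\qquad U(\alpha)=\max f_\alpha.$$
The *width* of $\alpha$ is $W(\alpha)=U(\alpha)-L(\alpha)$, and
$$\mathrm{OPT}(\varepsilon)=\min\{|\alpha|:W(\alpha)\le\varepsilon\}.$$

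Probing $\alpha$ determines $f_\alpha$. The interval $[L(\alpha),U(\alpha)]$ contains the true marginal and shrinks as $\alpha$ grows. No shorter interval is valid for every completion of the probed data, since large node potentials on $\partial\alpha$ push the marginal toward either endpoint. Hence any method whose error bound holds regardless of the unread part, including the localized bound of Chen, Peng and Liu (2017), needs at least $\mathrm{OPT}(\varepsilon)$ nodes for an interval of length $\varepsilon$.

We use the comparison theorem in the following form.

**Theorem 1 (Dobrushin; see Föllmer, 1982).** *Let $\mu,\nu$ be positive distributions on a finite product space. Suppose the matrix $C$ of $\mu$ has row sums at most $c<1$, and put $D=\sum_{n\ge0}C^n$. Let $b_j$ be the largest total variation distance between the conditional laws of coordinate $j$ under $\mu$ and $\nu$, given the same values elsewhere. Then every function $F$ satisfies*
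$$|\mu(F)-\nu(F)|\le\sum_{i,j}\mathrm{osc}_i(F)D_{ij}b_j.$$

Next we ask what the current region reveals about a better one. Fix a maximizer $x^+$ and a minimizer $x^-$ of $f_\alpha$. For $T\subseteq\partial\alpha$, define
$$g_\alpha(T)=\Big(U(\alpha)-\min_{y=x^+\text{ off }T}f_\alpha(y)\Big)+\Big(\max_{y=x^-\text{ off }T}f_\alpha(y)-L(\alpha)\Big).$$

**Lemma 1.** *Any two regions satisfy $g_\alpha(\partial\alpha\cap\alpha^*)\ge W(\alpha)-W(\alpha^*)$.*

*Proof.* Put $T=\partial\alpha\cap\alpha^*$. Condition on a configuration outside $\alpha\cup\alpha^*$ that agrees with $x^+$ on $\partial\alpha\setminus T$. The resulting marginal is an average of values $f_\alpha(y)$ with $y=x^+$ off $T$. It is also an average of values of $f_{\alpha^*}$. So the minimum in $g_\alpha(T)$ is at most $U(\alpha^*)$. Likewise, the maximum is at least $L(\alpha^*)$. ∎

Fix $\delta\in(0,1]$, and call $T$ *decisive* if $g_\alpha(T)\ge\delta W(\alpha)/2$. This depends only on the probed data. By Lemma 1,
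$$W(\alpha)>(1+\delta)\varepsilon\ \text{ and }\ W(\alpha^*)\le\varepsilon\quad\Longrightarrow\quad\partial\alpha\cap\alpha^*\text{ is decisive.}\tag{1}$$

## 4 Polynomial-based Upper Bound

In this section, we find one distribution on $\partial\alpha$ that gives substantial mass to every decisive set. Correlation decay enters through the following theorem.

**Theorem 2.** *Assume (A) or (B). For every region $\alpha$ and $\eta\in(0,1/2]$, there is a real function $P$ of degree $O(\log(1/\eta))$ with $\|f_\alpha-P\|_\infty\le\eta$.*

A function of low degree is stable under sparse random changes, however strongly those changes are correlated.

**Lemma 2.** *Let $P$ have degree at most $d$ and take values in an interval of length $w$. Let $x$ be a fixed configuration, $Y$ a random one, and $\lambda=\max_u\Pr(Y_u\ne x_u)$. Then*
$$|\mathbb EP(Y)-P(x)|\le\frac{\pi^2}4d^2\lambda w.$$

Both proofs are in the appendix. The bound in Lemma 2 scales with $w$, so it remains useful when cancellations make the width tiny.

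**Corollary 1.** *Suppose $W=W(\alpha)>0$ and $f_\alpha$ is within $\eta=\delta W/16$ of a function of degree at most $d$. Then some probability distribution $p$ on $\partial\alpha$ has $p(T)\ge\delta/(23d^2)$ for every decisive $T$.*

*Proof.* The set $\partial\alpha$ is decisive. Let $\lambda=\max_p\min_Tp(T)$, with the minimum over decisive sets. By the minimax theorem, there is a random decisive set $T$ with $\Pr(u\in T)\le\lambda$ for all $u$. Let $Y^+$ and $Y^-$ attain the minimum and the maximum in $g_\alpha(T)$. Apply Lemma 2 to the approximating function at $(x^+,Y^+)$ and at $(x^-,Y^-)$. This gives
$$\frac{\delta W}2\le\mathbb Eg_\alpha(T)\le4\eta+\frac{\pi^2}2d^2\lambda(W+2\eta)\le\frac{\delta W}4+\frac{9\pi^2}{16}d^2\lambda W.$$
Thus $\lambda\ge4\delta/(9\pi^2d^2)\ge\delta/(23d^2)$. ∎

## 5 Competitive Bound and Fractional Expansion

Instead of selecting one neighbor per round, our algorithm divides one unit of credit among the neighbors. It probes a node once that node has collected a full unit.

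**Algorithm 1: Fractional expansion for localized inference**

1. Probe $v$, set $\alpha=\{v\}$, and let all credits be zero.
2. While $W(\alpha)>(1+\delta)\varepsilon$:
   - Find a distribution $p$ on $\partial\alpha$ maximizing the minimum of $p(T)$ over decisive sets $T$.
   - Add $p(u)$ to the credit of each $u\in\partial\alpha$.
   - Probe every $u\in\partial\alpha$ whose credit is at least $1$, and add it to $\alpha$.
3. Return $[L(\alpha),U(\alpha)]$.

**Theorem 3.** *Let $\varepsilon\in(0,1/2]$ and $\delta\in(0,1]$. On every model, Algorithm 1 returns an interval of length at most $(1+\delta)\varepsilon$ containing the marginal. Under (A) or (B), its number of probes is*
$$O\Big(\frac1\delta\log^2\frac1{\delta\varepsilon}\Big)\cdot\mathrm{OPT}(\varepsilon).$$

*Proof.* No node ever collects more than $2$ units, so the algorithm terminates. Its output is valid by Section 3.

Let $\alpha^*$ be an optimal region, and let $d$ be the degree in Theorem 2 for error $\delta\varepsilon/16$. By (1) and Corollary 1, every round gives at least $\lambda=\delta/(23d^2)$ units to $\alpha^*\setminus\{v\}$. There are therefore at most $2(|\alpha^*|-1)/\lambda$ rounds. Each round issues one unit, and each probed node other than $v$ has collected at least one. Hence
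$$|\alpha|\le1+\frac{2(|\alpha^*|-1)}\lambda\le\frac{46d^2}\delta\,\mathrm{OPT}(\varepsilon).\qquad∎$$

The parameter $\varepsilon$ appears only in the stopping test, so a single order of expansion is competitive at all accuracies. The algorithm does not need to know $c$, $\beta$ or $\Delta$.

### Computational Complexity

Theorem 3 counts probes. A direct implementation of a round takes time exponential in $|\alpha\cup\partial\alpha|$. For attractive models, explicit weights can replace the linear program, and they also improve the ratio.

**Theorem 4.** *For attractive models satisfying (B), a deterministic algorithm returns a valid interval of length at most $(1+\delta)\varepsilon$ after $O(1/\delta)\cdot\mathrm{OPT}(\varepsilon)$ probes. At bounded degree it uses $\mathrm{poly}(1/(\delta\varepsilon))$ arithmetic operations and evaluations of elementary functions.*

With mixed signs and unrestricted degrees, an efficient implementation is unlikely to exist.

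**Proposition 1.** *Fix $c\in(0,1)$. There is $\delta>0$ such that, unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm running in time polynomial in the model size and $1/\varepsilon$ does the following. On every Ising model with $\max_u\sum_w|J_{uw}|\le c$, it stops at a region of width at most $(1+\delta)\varepsilon$ within $\mathrm{poly}(1/\varepsilon)\cdot\mathrm{OPT}(\varepsilon)$ probes.*

Both proofs are in the appendix.

## 6 Lower Bounds

The bounds in this section allow unlimited computation. Their proofs are in the appendix.

### 6.1 Ising Models under Dobrushin's Condition

**Theorem 5.** *For every $c\in(0,1)$ there is $c_1>0$ such that the following holds for all sufficiently small $\varepsilon$ and all $\delta\in[\varepsilon,1]$. For every randomized algorithm, there is an Ising model with $\max_u\sum_w|J_{uw}|\le c$ on which, with probability at least $3/4$, the probed region still has width above $(1+\delta)\varepsilon$ after*
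$$c_1\delta^{-1}\log^2(1/\varepsilon)\cdot\mathrm{OPT}(\varepsilon)$$
*probes.*

The construction makes the marginal imitate a Chebyshev polynomial near the end of its interval, where it is steepest. A sparse hidden set of leaves then forms a certificate, and an algorithm must search for those leaves. With Theorem 3, this determines the optimal ratio.

**Corollary 2.** *For small $\varepsilon$ and $\varepsilon\le\delta\le1$, the optimal competitive ratio under (B) is $\Theta(\delta^{-1}\log^2(1/\varepsilon))$, for both deterministic and randomized algorithms.*

### 6.2 Trees beyond the Uniqueness Threshold

Theorems 3 and 4 apply whenever $(\Delta-1)\tanh\beta<1$. This threshold is sharp.

**Theorem 6.** *Suppose $(\Delta-1)\tanh\beta>1$. There is $\varepsilon_0>0$ such that, for every $\varepsilon>0$, every $R\ge1$ and every deterministic algorithm, the following holds. On some Ising model on a tree of maximum degree $\Delta$, with all couplings equal to $\beta$, the probed region has width above $\varepsilon_0$ after $R\cdot\mathrm{OPT}(\varepsilon)$ probes.*

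## 7 Conclusion

Under correlation decay, local expansion can nearly match the smallest region that certifies a query. We determined the optimal overhead for Ising models under (B), showed that it is independent of $\varepsilon$ for attractive couplings, and located the threshold beyond which it is unbounded. Two questions remain. The models in Theorem 5 have large degrees, so the overhead may be smaller at a fixed degree. Theorem 6 does not cover randomized algorithms.

## Appendix

### Proof of Theorem 2

We construct functions $f(z;x)$ and constants $\rho>1$ and $d_0$ such that:

- $f(\cdot\,;x)$ is analytic and bounded by $1$ on $|z|<\rho$;
- $f(1;x)=f_\alpha(x)$;
- the coefficient of $z^k$ has degree at most $d_0(k+1)$ in $x$.

By Cauchy's estimate, truncating the series at $z=1$ after order $k$ gives error at most $\rho^{-k}/(\rho-1)$. Taking the real part proves the theorem.

#### Condition (A)

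Assume $\Delta\ge2$. For $\Lambda\subseteq V$ and $x\in\chi^V$, let $\mu_\Lambda^x$ be the law of $X_\Lambda$ given $x$ outside $\Lambda$. Let $Z_\Lambda(x)$ be its normalizing constant, formed from the potentials that involve a node of $\Lambda$. For $u\notin\Lambda$ and $a,b\in\chi$, put
$$r_{\Lambda,u,a,b}(x)=\log Z_\Lambda(x^{u\to a})-\log Z_\Lambda(x^{u\to b}).$$
We abbreviate this to $r_\Lambda$, and write $\mu_\Lambda^a,\mu_\Lambda^b$ for the two conditional laws. They satisfy Dobrushin's condition with the same $c$.

*Step 1: two decay estimates.* Put $\kappa_n=\Delta e^{4\beta\Delta}c^{n-1}/(1-c)$ for $n\ge1$.

(i) If $\Lambda_0\subseteq\Lambda$ contains all nodes of $\Lambda$ within distance $n$ of $u$, then $|r_\Lambda-r_{\Lambda_0}|\le\kappa_n$.

(ii) If a real function $F$ depends only on nodes at distance at least $n$ from $u$, then $|\mu^a_\Lambda(F)-\mu^b_\Lambda(F)|\le\kappa_n\max_j\mathrm{osc}_j(F)$.

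To see these, let
$$g(y)=\exp\sum_{w\in\Lambda,\,w\sim u}\big(\theta_{uw}(a,y_w)-\theta_{uw}(b,y_w)\big)\in[e^{-2\beta\Delta},e^{2\beta\Delta}].$$
Then $e^{r_\Lambda}=\mu_\Lambda^b(g)$ and $\mu_\Lambda^a=g\mu_\Lambda^b/\mu_\Lambda^b(g)$. Since $C$ is supported on edges, $\sum_{j:\,\mathrm{dist}(i,j)\ge n-1}D_{ij}\le c^{n-1}/(1-c)$.

For (i), the restriction of $\mu_\Lambda^b$ to $\Lambda_0$ is a mixture of conditional laws whose boundary values differ from those of $\mu^b_{\Lambda_0}$ only on $\Lambda\setminus\Lambda_0$. Apply Theorem 1 to $g$, with $b_j=0$ at distance less than $n$ from $u$, and take logarithms.

For (ii), apply Theorem 1 to $g$ with $\nu\propto e^{tF}\mu_\Lambda^b$, for which $b_j\le|t|\,\mathrm{osc}_j(F)$. Letting $t\to0$ bounds the covariance of $g$ and $F$ under $\mu_\Lambda^b$. Dividing by $\mu_\Lambda^b(g)$ gives (ii).

Now fix $n$ with $\kappa_n\le1/4$. Put $N=\Delta^{n+1}$ and $\tau=1/(100N^2)$, and fix $m\ge1$ with $\kappa_m\le\tau/8$.

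*Step 2: a contracting recursion.* Let $B$, $S$ and $\Lambda_0$ consist of the nodes of $\Lambda$ at distance at most $n$, exactly $n$, and at most $n+m$ from $u$, respectively. If $S$ is empty, then $r_\Lambda=r_{\Lambda_0}$. Otherwise, for $y\in\chi^S$, put
$$\varphi(y)=\log Z_{\Lambda\setminus B}(x^{S\to y}),\qquad\varphi_0(y)=\log Z_{\Lambda_0\setminus B}(x^{S\to y}).$$
Neither depends on $x_u$ or on $x_{B\setminus S}$. Summing first over the spins outside $B$ gives
$$r_\Lambda-r_{\Lambda_0}=\log\mu_{\Lambda_0}^a(e^{\varphi-\varphi_0})-\log\mu_{\Lambda_0}^b(e^{\varphi-\varphi_0}).\tag{2}$$

For $F$ on $\chi^S$, let $\nabla F$ be the vector of differences $F(y)-F(y')$ over ordered pairs that differ at one node. Each entry of $\nabla\varphi$ has the form $r_{\Lambda\setminus B,w,y_w,y'_w}(x^{S\to y})$. By (i),
$$\|\nabla\varphi-\nabla\varphi_0\|_\infty\le\tau/8,\qquad|r_\Lambda-r_{\Lambda_0}|\le\tau/8.\tag{3}$$

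By (ii) and the Hahn–Banach theorem, there is a real vector $A$ with $\|A\|_1\le1/4$ such that
$$A\cdot\nabla F=\mu_{\Lambda_0}^a(F)-\mu_{\Lambda_0}^b(F)\quad\text{for all }F\text{ on }\chi^S.$$
Choose $A$ as a function of these two laws. Summing along fixed shortest paths from a base point of $\chi^S$ defines a linear map $I$ such that $I\nabla F-F$ is constant and $\|Ie\|_\infty\le N\|e\|_\infty$ for every complex vector $e$. Define
$$K_a(F)=\log\mu_{\Lambda_0}^a(\exp F)-\mu_{\Lambda_0}^a(F),\qquad\Psi(e)=A\cdot e+K_a(Ie)-K_b(Ie).$$
For complex $F$ with $\|F\|_\infty\le1/4$, the function $K_a$ is analytic and $|K_a(F)|\le3\|F\|_\infty^2$. Hence $\Psi$ is analytic on $\|e\|_\infty<1/(72N^2)$, and there
$$|\Psi(e)|\le\tfrac14\|e\|_\infty+6N^2\|e\|_\infty^2\le\tfrac13\|e\|_\infty.\tag{4}$$
Adding a real constant to $F$ does not change $K_a(F)$, so (2) becomes
$$r_\Lambda=r_{\Lambda_0}+\Psi(\nabla\varphi-\nabla\varphi_0).\tag{5}$$
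The objects $r_{\Lambda_0}$, $\nabla\varphi_0$ and $\Psi$ depend on $x$ only within distance $n+m+1$ of $u$.

*Step 3: analytic extension.* By induction on $|\Lambda|$, we define $r_\Lambda(z)$, analytic on $|z|<2$, with $r_\Lambda(1)=r_\Lambda$ and $|r_\Lambda(z)-r_\Lambda|\le\tau$. If $S$ is empty, take the constant $r_{\Lambda_0}$. Otherwise, let $s(z)$ be the vector of the extensions already defined for the entries of $\nabla\varphi$, and set
$$r_\Lambda(z)=r_{\Lambda_0}+z\,\Psi\big(s(z)-\nabla\varphi_0\big).$$
By (3), the argument of $\Psi$ has norm at most $9\tau/8<1/(72N^2)$. Then (3) and (4) give
$$|r_\Lambda(z)-r_\Lambda|\le\frac\tau8+\frac23\cdot\frac{9\tau}8<\tau,$$
and (5) gives the value at $z=1$.

Put $d_0=\Delta^{2n+m+2}$. We claim that for $k\ge1$ the coefficient of $z^k$ has degree at most $d_0k$ in $x$. The vector $s(0)$ depends on $x$ only within distance $2n+m+1$ of $u$. So the Taylor coefficients of $\Psi$ at $s(0)-\nabla\varphi_0$ depend on at most $d_0$ coordinates. The coefficient of $z^k$ is a sum of such coefficients, each multiplied by coefficients of $s(z)$ whose positive orders sum to $k-1$. By induction, its degree is at most $d_0+d_0(k-1)$.

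*Step 4: the marginal.* Fix the coordinates of $x$ outside $\partial\alpha$ arbitrarily. We have
$$f_\alpha(x)=\Big(1+\sum_{a\ne a_0}w_a(x)\exp r_{\alpha\setminus\{v\},v,a,a_0}(x)\Big)^{-1},$$
where $w_a>0$ depends only on the neighbors of $v$. Define $f(z;x)$ by substituting the extensions from Step 3. Their imaginary parts are at most $\tau$ in absolute value, so each summand has positive real part and $|f(z;x)|\le1$. Expanding at $z=0$ as above bounds the degree of the $k$th coefficient by $d_0(k+1)$.

#### Condition (B)

Every node satisfies $\sum_w\tanh|J_{uw}|\le1+c$ and $\sum_w|J_{uw}|\le b:=2(1+\beta)$. Put
$$\psi_J(\xi)=\frac12\log\frac{\cosh(\xi+J)}{\cosh(\xi-J)},\qquad\psi_J'(\xi)=\frac{\sinh2J}{\cosh2\xi+\cosh2J}.$$
Choose $t\in(0,1/4]$ with $c/\cos^2t\le(1+c)/2$, and let $y=(1-c)t/2$. On the strip $|\mathrm{Im}\,\xi|\le t$,
$$|\cosh2\xi+\cosh2J|\ge\cos2t+\cosh2J\ge(1+\cosh2J)\cos^2t.$$
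Since $\psi_J$ is real on the real axis, $|\mathrm{Im}\,\psi_J(\xi)|\le t\tanh|J|/\cos^2t$ on this strip.

Consider an induced subgraph $H$ with complex fields satisfying $|\mathrm{Im}\,h_u|\le y$. We claim that $Z_H\ne0$, and that each $u\in H$ has $Z_H(x_u=+1)/Z_H(x_u=-1)=e^{2\xi_u}$ with
$$|\mathrm{Im}\,\xi_u|\le y+\frac t{\cos^2t}\sum_{w\in H,\,w\sim u}\tanh|J_{uw}|.\tag{6}$$
We use induction on $|H|$. Fixing $x_u$ shifts the fields of its neighbors by real amounts, so both restricted partition functions are nonzero. Changing these shifts from $-J_{uw}$ to $J_{uw}$, one neighbor at a time, gives
$$\xi_u=h_u+\sum_{w\sim u}\psi_{J_{uw}}(\xi'_w).\tag{7}$$
Here $\xi'_w$ is computed in $H-u$, with real shifts at the other neighbors of $u$. Since $w$ has lost the neighbor $u$, induction and (B) give $|\mathrm{Im}\,\xi'_w|\le y+ct/\cos^2t\le t$. This proves (6). Its right side is at most $t+t/\cos^2t<\pi/4$. Hence $Z_H\ne0$, and the marginals $1/(1+e^{\mp2\xi_u})$ have modulus at most $1$.

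Now take $H=\alpha$, with fields $h_u+\zeta\sum_{w\in\partial\alpha}J_{uw}x_w$. The marginal is analytic and bounded by $1$ on $|\mathrm{Im}\,\zeta|<s:=y/b$. It is an analytic function of the vector $\zeta x$ near zero, so its coefficient of $\zeta^k$ has degree at most $k$ in $x$. Finally, substitute
$$\zeta(z)=\frac{4s}\pi\operatorname{artanh}(z/\rho),\qquad\rho=\coth\frac\pi{4s}.$$
This maps $|z|<\rho$ into the strip, with $\zeta(0)=0$ and $\zeta(1)=1$, and gives the required $f(z;x)$. ∎

### Proof of Lemma 2

By continuity, assume that $\lambda>0$ and that $Y$ is uniform on a list $y^1,\dots,y^n$. Repeating the list makes $n$ as large as we like. Put
$$\ell=\Big\lceil\frac\pi2\sqrt{\lambda n}\Big\rceil,\qquad r(s)=\frac12\Big(1-T_\ell\big(1-2s\sin^2\tfrac\pi{2\ell}\big)\Big).$$
Then $r(0)=0$, $r(1)=1$, and $0\le r\le1$ on $[0,\lambda n]$. Also, $r(s)/s$ is a polynomial.

For $z\in\{0,1\}^n$ and $a\ne x_u$, let $s_{u,a}=\sum_iz_i\mathbf 1[y^i_u=a]$ and $s_u=\sum_{a\ne x_u}s_{u,a}\le\lambda n$. Consider the product distribution in which coordinate $u$ equals $a\ne x_u$ with probability $s_{u,a}\,r(s_u)/s_u$, and equals $x_u$ otherwise. Let $R(z)$ be the mean of $P$ under it. Then $R$ is a polynomial of degree at most $d\ell$, and its values on $\{0,1\}^n$ lie in the same interval as those of $P$. Moreover, $R(0)=P(x)$, and $R$ equals $P(y^i)$ at the $i$th unit vector.

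Let $\phi(t)$ be the mean of $R$ under independent Bernoulli$(t)$ inputs. It is a polynomial of degree at most $d\ell$, whose range on $[0,1]$ has length at most $w$. Markov's inequality for polynomials gives $|\phi'(0)|\le(d\ell)^2w$. Since $\phi'(0)=\sum_i(P(y^i)-P(x))$, dividing by $n$ and letting $n\to\infty$ proves the lemma. ∎

### Proof of Theorem 4

Take $a_0=+1$. Iterating (7) gives Weitz's tree of self-avoiding walks from $v$, stopped on reaching $\partial\alpha$. The marginal is $\sigma(\xi_v)$, where $\sigma=(1+\tanh)/2$. The field $\xi$ at an inner node is a constant plus the contributions of its children. An inner child contributes $\psi_J(\xi)$, and a copy of $u\in\partial\alpha$ contributes $Jx_u$.

Cut the tree at depth $R$, and call the nodes at that depth that end in $\alpha$ *cut leaves*. Let each boundary leaf and each cut leaf contribute an arbitrary number in $[-J,J]$. Let $\widetilde W\ge W(\alpha)$ be the length of the resulting range of the marginal.

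For an inner node $w$, let $\ell_w$ be the length of the range of $\xi_w$. Let $a_w$ be the maximum on that range of $\psi_J'$, where $J$ is the coupling to the parent, so that $a_w\le\tanh J$. At the root, use $\sigma'$ instead. Give each boundary or cut leaf the weight $2J\prod a_w$, with the product over its ancestors. Changing one leaf changes the marginal by at most its weight.

*Claim: the total weight is $O(\widetilde W)$.* Let $B_w\le2b$ be the sum of $2J$ over the boundary and cut leaves that are children of $w$. With $i$ ranging over the inner children, define $S_w=B_w+\sum_ia_iS_i$. The total weight is $a_vS_v$. Away from the root, $\sum_ia_i\le c$, and so $S_w\le\bar S:=2b/(1-c)$.

The logarithms of $\psi_J'$ and $\sigma'$ are $2$-Lipschitz. If such a derivative has maximum $a$ on an interval of length $\ell$, its integral there is at least $a(1-e^{-2\ell})/2\ge a\ell/(1+2\ell)$. Therefore
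$$\ell_w\ge B_w+\sum_i\frac{a_i\ell_i}{1+2\ell_i},\qquad\widetilde W\ge\frac{a_v\ell_v}{1+4b}.\tag{8}$$

Put $c'=(1+c)/2$, and choose $\kappa>0$ with $2\kappa(1+\bar S)^2\le1-c'$ and $\kappa(1+2b/(c'-c))\le1$. We show by induction that $\ell_w\ge\kappa(S_w+S_w^2)$ away from the root. The function $\ell/(1+2\ell)$ is increasing and at least $\ell-2\ell^2$. So (8) and the induction hypothesis give
$$\ell_w\ge B_w+\kappa\sum_ia_i(S_i+c'S_i^2).\tag{9}$$
Cauchy–Schwarz gives $S_w^2\le B_w^2/(c'-c)+c'\sum_ia_iS_i^2$, and the choice of $\kappa$ completes the induction. At the root, (9) still gives $\ell_v\ge\kappa S_v$, and the claim follows from (8).

The cut leaves have total weight $O(c^R)$. Choose $R=O(\log\frac1{\delta\varepsilon})$ so that this is at most $\delta\varepsilon/16$. Let $\omega(u)$ be the total weight of the copies of $u\in\partial\alpha$. Run Algorithm 1 with $\widetilde W$ in the stopping test and with $p\propto\omega$, and return the range computed on the tree.

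The couplings are nonnegative, so the extremes on the tree occur when all leaves are maximal or all are minimal. Comparing them with the all-plus and all-minus boundary conditions gives $\widetilde W\le W(\alpha)+\delta\varepsilon/8$. Also, $g_\alpha(T)\le2\omega(T)+\delta\varepsilon/8$ for every $T$. Let $\alpha^*$ be optimal. While $\widetilde W>(1+\delta)\varepsilon$, Lemma 1 gives
$$2\omega(\partial\alpha\cap\alpha^*)\ge\widetilde W-\varepsilon-\frac{\delta\varepsilon}4\ge\frac{3\delta}8\widetilde W.$$
By the claim, $p(\partial\alpha\cap\alpha^*)=\Omega(\delta)$. The credit argument of Theorem 3 bounds both rounds and probes by $O(\mathrm{OPT}(\varepsilon)/\delta)$.

At maximum degree $\Delta$, a round takes $\Delta^{O(R)}$ operations. For the ball of radius $R$ the tree has no boundary leaves, so its width is at most $\varepsilon$ and $\mathrm{OPT}(\varepsilon)\le\Delta^{O(R)}$. ∎

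### Proof of Proposition 1

For some constant $\gamma\in(0,1)$, it is NP-hard to distinguish graphs with maximum cut $\mathrm{MC}\le k$ from graphs with $\mathrm{MC}\ge(1+\gamma)k$, where $k\ge1$ is given (Håstad, 2001).

Take such a graph with $m$ edges. Fix a positive rational $t\le c/2$, and let $s=s_0/m^3$ for a small rational constant $s_0$. Turn each vertex into a hub with $M$ private leaves, attached with coupling $t/M$. For each ordered pair $(i,j)$ of adjacent vertices, add a node with field $-1$ and with couplings $s$, $-s$ and $s^2$ to hub $i$, hub $j$ and $v$. All other fields are zero. The absolute row sums are at most $c$. With $\kappa=\tanh''(-1)>0$, Taylor expansion gives
$$\mu(X_v=+1\mid\text{hubs})=\text{const}-\kappa s^4\sum_{\text{edges }ij}x_ix_j+O(m^3s^6).$$

Given all leaves, the law of the hubs is within a factor $e^{O(ms)}$ of a product law with means in $[-\tau,\tau]$, where $\tau=\tanh t$. Consider a region containing all non-leaves and at most $sM$ leaves. Boundary conditions can bring these means within $O(s)$ of any vertex of the cube $[-\tau,\tau]^{\text{hubs}}$. A multilinear function attains its extremes at vertices, so the region has width
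$$\kappa s^4\big(2\tau^2\,\mathrm{MC}+O(s_0)\big).$$

Take $\delta=\gamma/4$, a rational $\varepsilon$ sufficiently close in ratio to $2\kappa s^4\tau^2k(1+\gamma/4)$, and $s_0$ small enough. If $\mathrm{MC}\le k$, the non-leaves have width at most $\varepsilon$. The algorithm must then stop within a polynomial number $Q$ of probes, where $Q$ does not depend on $M$. Take $M=\lceil Q/s\rceil$. If $\mathrm{MC}\ge(1+\gamma)k$, every region of at most $Q$ nodes has width above $(1+\delta)\varepsilon$. Running the algorithm and counting its probes distinguishes the two cases. ∎

### Proof of Theorem 5

Put $t=c/3$, $K=36^2$ and $d=\lfloor c_0\log(1/\varepsilon)\rfloor$, where $c_0=c_0(t)>0$ is chosen below. Let $M=\lfloor d^2/(\delta K)\rfloor$ and $\gamma=1/M$. For small $\varepsilon$,
$$\delta K/d^2\le\gamma\le2\delta K/d^2.$$

*Step 1: a steep function.* Let $w_0=e^{-2t\tanh t}$ and $w_1=e^{2t\tanh t}$, and write $w=w_0+y(w_1-w_0)$. With $\lambda_j=1+j/(2d)$, define
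$$F(y)=T_d\big(1+K/d^2-y\big)^2\prod_{j=0}^{2d}\frac{w_0+\lambda_j}{w+\lambda_j},\qquad F_*=F(\gamma/2).$$
For large $d$, this function has the following properties.

1. $F_*\ge1/2$, and $0\le F\le F_*$ on $[\gamma/2,1]$.
2. $F$ vanishes at a point $y_0\in(\gamma/4,1/4)$.
3. $F(\gamma/4)\ge(1+3\delta)F_*$.

For the first, the product decreases in $y$ and equals $1-O(1/d)$ on $[0,K/d^2]$. The squared Chebyshev factor decreases to $1$ on that interval and is at most $1$ on $[K/d^2,1]$. For the second, take $y_0=K/d^2+1-\cos\frac\pi{2d}$. For the third, write $1+K/d^2-y=\cosh\phi$ with $0<\phi\le\sqrt{2K}/d$. Then
$$-(\log F)'(y)\ge\frac{2d\tanh(d\phi)}{\sinh\phi}\ge\frac{d^2}{1+\sqrt{2K}}\ge\frac{d^2}{3\sqrt K}.$$
Integrating over $[\gamma/4,\gamma/2]$ gives $F(\gamma/4)/F_*\ge e^{\delta\sqrt K/12}=e^{3\delta}$.

Partial fractions give $F=\sum_j\rho_j/(w+\lambda_j)$. At each pole the numerator of $F$ is at most $e^{O(d)}$, and
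$$\prod_{k\ne j}|\lambda_k-\lambda_j|=\frac{j!\,(2d-j)!}{(2d)^{2d}}\ge(2e)^{-2d}.$$
So $\sum_j|\rho_j|\le e^{C_0d}$ for some $C_0=C_0(t)$. Choose $c_0=1/(6C_0)$, so that $e^{3C_0d}\le\varepsilon^{-1/2}$. Put
$$A=\frac\varepsilon{(1+\delta/2)F_*}\le2\varepsilon,\qquad e_0=\frac{\delta AF_*}4.$$

*Step 2: the model.* The *core* consists of $v$, nodes $z_0,\dots,z_{2d}$, and $N$ hubs with zero field.

- Each hub has $M$ private leaves, attached with coupling $t/M$.
- Each hub is joined to each $z_j$ with coupling $t/N$.
- Node $z_j$ has field $h_j=-\frac12\log\lambda_j$. It is joined to $v$ with the coupling $J_j$ given by $\tanh J_j=-A\rho_j/\lambda_j$.
- The field at $v$ is $h_v=-\sum_j\tanh J_j$.
- Exactly $N$ of the $NM$ leaves are *marked* and have field $H$. The others have field $-H$.

For small $\varepsilon$ and $N\ge2d+2$, all absolute row sums are at most $2t<c$.

Let $s$ be the average hub spin. Set $w=e^{2ts}$, which determines a value $y(s)$. Then $\tanh(h_j+ts)=1-2\lambda_j/(w+\lambda_j)$. Given the hubs, the effective field at $v$ is therefore
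$$h_v+\sum_j\operatorname{artanh}\big(\tanh J_j\tanh(h_j+ts)\big)=2AF(y(s))+O(A^3e^{3C_0d}).$$
It follows that
$$\mu(X_v=+1\mid\text{hubs})=\tfrac12+AF(y(s))+O(A\varepsilon^{3/2}).$$
Since $\delta\ge\varepsilon$, the error is at most $e_0/3$ for small $\varepsilon$.

Now fix an assignment $\xi$ of all leaves, with average $m_i$ at hub $i$. The law of the hubs is the product law with means $\tanh(tm_i)$, reweighted by a positive continuous function of $s$ that does not depend on $N$. By Chebyshev's inequality, as $N\to\infty$, $s$ concentrates at $\bar s=N^{-1}\sum_i\tanh(tm_i)$, uniformly in $\xi$.

Write $y(\xi)=y(\bar s)\in[0,1]$, and let $q(\xi)$ be the fraction of plus leaves. On the relevant ranges, the derivatives of $\tanh$ and of $e^{2ts}$ vary by factors at most $\cosh^2t$ and $e^{4t^2}$. Their product is less than $2$, so
$$q(\xi)/2\le y(\xi)\le2q(\xi).\tag{10}$$

Take $N$ large. Then take $H$ so large that, under any boundary condition, the probed leaves all agree with the signs of their fields except with probability $e_0/3$. For every region $\alpha$ containing the core and every boundary condition $x$, we obtain
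$$\big|f_\alpha(x)-\tfrac12-AF(y(\xi))\big|\le e_0,\tag{11}$$
where $\xi$ extends $x$ by those signs.

*Step 3: a small certificate.* Let $\alpha^*$ consist of the core and the marked leaves. Every boundary condition has $q\ge\gamma$, and hence $y\ge\gamma/2$. Property 1 and (11) give $W(\alpha^*)\le AF_*+2e_0=\varepsilon$. Thus $\mathrm{OPT}(\varepsilon)\le3N$.

*Step 4: marked leaves are needed.* Suppose $\alpha$ contains at most half of the leaves and at most $N/8$ marked ones. To bound its width from below, we may add the core to it. The all-minus boundary condition has $y\le\gamma/4$ by (10). By property 3,
$$U(\alpha)\ge\tfrac12+(1+3\delta)AF_*-e_0.$$
Flip the unprobed leaves to plus one at a time. Then $y$ rises to at least $1/4$ in steps of size $O(1/N)$, so it passes within $O(1/N)$ of $y_0$. For large $N$, this gives $L(\alpha)\le\frac12+2e_0$. Consequently,
$$W(\alpha)\ge\Big(1+\frac{9\delta}4\Big)AF_*>(1+\delta)\Big(1+\frac\delta2\Big)AF_*=(1+\delta)\varepsilon.$$

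*Step 5: hiding the marked leaves.* Choose the marked set uniformly at random. The core carries no information about it. By exchangeability, the first $\lfloor NM/32\rfloor$ probes find at most $N/32$ marked leaves in expectation. With probability at least $3/4$, they find at most $N/8$. By averaging, this holds for some fixed marked set. Step 4 then applies, and
$$\frac{NM}{32}\ge\frac M{96}\,\mathrm{OPT}(\varepsilon)=\Omega\big(\delta^{-1}\log^2(1/\varepsilon)\big)\cdot\mathrm{OPT}(\varepsilon).\qquad∎$$

### Proof of Theorem 6

Put $b=\Delta-1$ and $g=b\psi_\beta$, with $g(\infty)=b\beta$. The map $g$ is odd, increasing and strictly concave on $(0,\infty)$, and $g'(0)>1$. It therefore has a unique positive fixed point $h_*$, and its iterates satisfy $g^k(h)\to h_*$ for all $h\in(0,\infty]$. Set $\varepsilon_0=\frac12\tanh h_*$.

Choose $i$ with $m=b^i\ge2R(b+1)$. Let $\Gamma(\xi_1,\dots,\xi_m)$ be the effective field at the root of a zero-field $b$-ary tree of depth $i$ whose leaves have effective fields $\xi_1,\dots,\xi_m$. Define $\gamma\in(0,2h_*/3]$, and then choose $j\ge1$, so that
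$$\Gamma(-h_*,h_*,\dots,h_*)=h_*-3\gamma,\qquad\Gamma\big(-h_*,g^j(\infty),\dots,g^j(\infty)\big)\le h_*-2\gamma.$$
By symmetry, the position of the entry $-h_*$ does not matter. Choose $k\ge1$ with $\tanh g^k(\gamma)>\varepsilon_0$ and $g^k(\infty)-g^k(\gamma)\le\varepsilon$.

Take $N$ large and a complete $b$-ary tree rooted at $v$, of depth $N+k+i+j+2$. Give the nodes at depth $k$ the field $\gamma-h_*$, and all other nodes field zero. Call the subtrees rooted at depth $k+i$ *arms*. There are $m$ arms below each node at depth $k$. Run the algorithm for at most $N$ probes, and let $\alpha$ be its region.

*The algorithm's region is wide.* Add all nodes of depth at most $k$ to $\alpha$ for this estimate. The region contains no leaf of the tree. Under the all-plus boundary condition, effective fields below depth $k$ are at least $h_*$, so those at depth $k$ are at least $\gamma$. Under the all-minus condition, those at depth $k$ are at most $\gamma-2h_*\le-\gamma$. Hence $W(\alpha)\ge\tanh g^k(\gamma)>\varepsilon_0$.

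*A small certificate can be planted.* Below each node at depth $k$, select the arm with the fewest probed nodes. The selected arms contain at most $N/m$ probed nodes in total. The *frontier* of a selected arm consists of the unprobed children of its probed nodes, or of its root if that is unprobed. Change the field at every frontier node to $-(h_*+b\beta)$. This changes neither the algorithm's first $N$ probes nor $W(\alpha)$.

Let $\alpha^*$ contain all nodes of depth less than $k+i+j$, together with the probed nodes and frontiers of the selected arms. Under any boundary condition, the root of a selected arm has effective field at most $-h_*$. The root of any other arm has effective field at most $g^j(\infty)$. So every effective field at depth $k$ is at most $-\gamma$, and the one at $v$ lies in $[-g^k(\infty),-g^k(\gamma)]$. Thus $W(\alpha^*)\le\varepsilon$, and for large $N$,
$$\mathrm{OPT}(\varepsilon)\le b^{k+i+j}+\frac{(b+1)N}m\le\frac NR.$$
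The region after $R\cdot\mathrm{OPT}(\varepsilon)\le N$ probes is contained in $\alpha$, so its width exceeds $\varepsilon_0$. ∎
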